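# Asymptotically optimal detection of separated objects at every signal-to-noise ratio, without knowing the noise distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for detecting many objects in a noisy image usually require strong objects and a known noise distribution. We remove both requirements for bounded, separated objects on a pixel grid whose centers are determined, within a tolerance, by the noise-free image. The noise is a stationary Gaussian field plus i.i.d. local disturbances of arbitrary law. Only bounds on the diameter of the disturbances and on the decay of dependence are known. We construct an algorithm that controls the false discovery rate for every image size and every arrangement of objects. If the noise has densities, then at every fixed signal-to-noise ratio the algorithm asymptotically matches the best local detector tuned on the ground truth. For stationary mixing arrangements, it matches every procedure whose false discovery proportion stays below a smaller level, including procedures that know all distributions. If the noise is known to be Gaussian, with unknown nonsingular covariance, the loss against local detectors on an image of side $L$ is at most $L^{-c/\log\log L}$. In general, only the constant $c$ can be improved. The results are information-theoretic, and we do not claim computational efficiency.

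## 1 Introduction

Many imaging tasks begin by locating numerous small objects in one large noisy image. In cryo-electron microscopy (cryo-EM), this step is called particle picking. One would like to find as many objects as possible while keeping the false discovery rate (FDR) [3] below a prescribed level. Two difficulties occur together. The objects may be too faint to be detected reliably [2], and the noise distribution must be learned from an image that is full of these objects.

Existing guarantees mostly concern strong objects in known noise. Testing of local maxima [17, 5] gives asymptotic FDR control for unimodal peaks, and Green and Taylor [10] add confidence regions for their locations. Eldar, Mor Waknin, Davenport, Bendory, Schwartzman and Shkolnisky [8], whose work is our starting point, allow the objects to be arbitrary elements of a linear subspace. They count a detection as true only if it is near a center. They prove error control and power tending to one when the squared norms of the objects grow faster than the image volume.

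Most recently, Mor Waknin and Shkolnisky [13] reduced the required growth to logarithmic, and to arbitrarily slow growth for power at positive object density. Both [8] and [13] assume Gaussian noise of known law. In practice, this law is fitted to patches believed to be empty [7, 8]. Percolation methods [12] allow unknown noise but need objects of growing size, and Bayesian localization [19] needs a generative model. These results leave open what power is attainable at a fixed signal-to-noise ratio (SNR) when the distributions of the objects and the noise are unknown.

A second line of work learns a decision rule from the data to which it is applied. This idea of Robbins [15] underlies adaptive multiple testing for mixtures and hidden Markov chains [20, 1, 14], and universal denoising for known memoryless channels [21, 18]. We borrow from [21, 18] the comparison with the best local rule for an individual signal. An unknown null is a real obstacle to this approach. Roquain and Verzelen [16] consider $n$ independent observations with an unknown Gaussian null and arbitrary alternatives, and show that the oracle cannot be matched once the fraction of signals greatly exceeds $1/\log n$.

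In this paper, we show that the separation of the objects removes this obstacle. In [8], separation keeps neighboring objects from interfering. We prove that it also identifies the noise, in dimension $d\ge2$, within a large nonparametric class. A gap of one pixel suffices. The disturbances that form the noise may have no moments, may be larger than the objects, and may even be copies of them.

The closest identifiability result is that of Gassiat, Le Corff and Lehéricy [9], from which we take the idea of comparing complex zeros of characteristic functions. Their noise consists of two independent blocks. Ours generally has no such splitting, and we use stationarity and the gaps between objects instead.

Our contribution is threefold. It concerns bounded, separated objects that can be localized without noise, and the noise class of Section 2.1.

1. We construct an algorithm that controls the FDR for every image size, without noise-only patches and without an SNR condition.
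2. We prove that its power is asymptotically optimal at every fixed SNR. The comparison is with local detectors for deterministic scenes (when the noise has densities), and with all procedures that control the false discovery proportion for stationary mixing scenes. Competitors are held to a slightly smaller error level. They are also held to a smaller distance tolerance if the clean image determines the centers only approximately.
3. For nondegenerate Gaussian noise, we find the worst-case rate of convergence up to a constant in the exponent. Knowing the covariance cannot improve its form.

Section 2 presents the model, the algorithm and the guarantees. Section 3 gives examples, and Section 4 discusses limitations.

## 2 Theory

### 2.1 Problem setup

Fix $d\ge2$ and an integer $B\ge1$. Distances between locations are in the maximum norm. We write $C(t,r)$ for the open cube with center $t$ and side $r$, and call the points of $\mathbb Z^d$ pixels.

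Let $\mathcal K$ be a set of continuous real functions on $\mathbb R^d$ that vanish outside $C(0,B)$, and assume that $\mathcal K$ is compact in the uniform norm. The linear subspace model with bounded coefficients is the case
$$\mathcal K=\Big\{\sum_{j=1}^M a_j\psi_j:\ a_{\min}\le\|a\|\le a_{\max}\Big\},\qquad a_{\min}>0,\tag{1}$$
but $\mathcal K$ need not be finite dimensional.

Let $\mathbb G$ be $\mathbb Z^d$ or $\mathbb R^d$. A *scene* $\theta$ is a finite or countable collection of pairs $(\tau_i,f_i)\in\mathbb G\times\mathcal K$ with $\|\tau_i-\tau_j\|_\infty\ge B+1$ for $i\ne j$. We observe
$$y(t)=x_\theta(t)+z(t),\qquad x_\theta(t)=\sum_i f_i(t-\tau_i),\qquad t\in\{1,\dots,L\}^d .$$
We regard the clean image $x_\theta$ as a function on $\mathbb Z^d$. The set $\Theta$ of scenes is compact and metrizable under vague convergence of counting measures, and each map $\theta\mapsto x_\theta(t)$ is continuous.

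The noise has the form
$$z(t)=z_0(t)+\sum_{u\in\mathbb Z^d}\zeta_u(t-u).\tag{2}$$
Here $z_0$ is a centered stationary Gaussian field, possibly zero. The $\zeta_u$ are i.i.d. random arrays supported in $\{0,\dots,K\}^d$, independent of $z_0$, with an arbitrary law. We also require
$$|\operatorname{Cov}(F(z_S),F'(z_{S'}))|\le\frac{\Gamma|S||S'|}{\operatorname{dist}(S,S')}\tag{3}$$
for all disjoint finite sets $S,S'$ and measurable $[0,1]$-valued functions $F,F'$. Let $\mathcal N$ be the set of laws satisfying (2) and (3) for given $K$ and $\Gamma$. Let $\mathcal N_0$ be the Gaussian subclass, in which $\zeta_u=0$.

Fix a tolerance $0<\delta\le B+1$. A *procedure* returns, possibly using randomization, a set $T$ of image pixels at mutual distances at least $\delta$. Following [8], a pixel $t$ is a true detection if $t\in\bigcup_iC(\tau_i,\delta)$. We write $\ell_t(\theta)$ for the indicator of this event. No object can be detected twice.

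### 2.2 Algorithm's outline

For an integer $R\ge2$, consider the sets of pixels
$$Q=[0,R)^d,\qquad \Lambda_0=[-R,2R)^d,\qquad \Lambda=[-2R,3R)^d.$$
Let $I_R$ be the set of $u\in R\mathbb Z^d$ for which $u+\Lambda$ lies in the image, and let $n=|I_R|$. Attach an independent uniform random seed to each pixel.

A *local detector of size $R$* is a measurable map $g$ from the values and seeds on $\Lambda_0$ to subsets of $Q$. It is applied to each window $u+\Lambda_0$, $u\in I_R$, and reports pixels in $u+Q$. We require the combined output to be $\delta$-separated for all images and seeds. Any sliding-window method with separated output is of this form for large $R$, apart from a boundary layer. This includes template matching and convolutional networks, followed by local suppression of non-maxima. We write $\bar g_t(Y)$ for the probability, over the seeds, that $g$ reports $t\in Q$ from the patch $Y$.

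The algorithm receives $B,\mathbb G,\mathcal K,\delta$, a level $\alpha\in(0,1)$, and a class $\mathcal N^*\in\{\mathcal N,\mathcal N_0\}$. Set $\eta=\alpha L^{-1/8}$. For each $R$ with $n\ge1$, set
$$v=\frac1{n^2}\sum_{u,u'\in I_R}\min\Big\{1,\frac{\Gamma|\Lambda|^2}{\operatorname{dist}(u+\Lambda,u'+\Lambda)}\Big\},\qquad \gamma=\frac{4R^2v^{1/4}}{\eta},\qquad J=\big\lfloor v^{-1/(12|\Lambda|)}\big\rfloor ,$$
where overlapping windows contribute $1$ to the sum. Steps 1–3 are carried out for each of the finitely many $R$ with $J\ge3$.

1. **Compute a histogram.** Let $q$ clip each value to $[-J,J]$ and round it to the nearest multiple of $1/J$. Let $\hat P$ be the empirical distribution of the patches $q(y)_{u+\Lambda}$, $u\in I_R$.

2. **Keep all models that fit.** A *model* is a pair $(\mu,\nu)$, where $\mu$ is a law on $\Theta$ and $\nu\in\mathcal N^*$. Under a model, $\theta\sim\mu$ and $z\sim\nu$ are independent, and $X,Z,Y$ are the restrictions of $x_\theta,z,x_\theta+z$ to $\Lambda$. Let $\mathcal C_R$ be the set of models for which the law of $q(Y)$ is within $\ell^1$ distance $\gamma$ of $\hat P$.

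3. **Certify detectors.** For each local detector $g$ of size $R$, put
$$\hat r(g)=\frac1{n|Q|}\sum_{u\in I_R}\sum_{t\in Q}\bar g_t\big(q(y)_{u+\Lambda}\big),\qquad w_-(g)=\inf_{(\mu,\nu)\in\mathcal C_R}\frac1{|Q|}\sum_{t\in Q}\mathbb E_{\mu,\nu}\big[\ell_t\,\bar g_t(q(Y))\big].$$
Call $g$ *certified* if $\mathcal C_R\neq\emptyset$ and
$$w_-(g)-2\gamma\ge(1-\alpha+\eta)(\hat r(g)+\gamma).\tag{4}$$
Its *score* is $n|Q|(w_-(g)-2\gamma)$.

4. **Detect.** Among the certified detectors of all sizes, choose one whose score is within $1$ of the supremum, and apply it to $q(y)$. If there is none, return the empty set.

The choice in step 4 depends only on histograms that take finitely many values, so it is measurable.

The quantity $\hat r(g)$ measures how many detections $g$ makes, and $w_-(g)$ measures how many are true under the least favorable explanation of the data. This makes the algorithm safe. Confidence regions for an unknown null are used in a related way in [16]. The main task is to show that this caution costs nothing asymptotically, because all models that fit the data nearly agree on what is object and what is noise.

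### 2.3 Theoretical guarantees

The number of true detections and the false discovery proportion are
$$W=\sum_{t\in T}\ell_t,\qquad \mathrm{FDP}=\frac{|T|-W}{\max\{|T|,1\}}.$$
We set $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$ and $\mathrm{Power}=\mathbb E[W]/N$, where $N$ is the number of cubes $C(\tau_i,\delta)$ that meet the image.

Competitors are evaluated at a tolerance $0<\delta'\le\delta$. Let $\ell'_t$ be the indicator of $t\in\bigcup_i\overline{C(\tau_i,\delta')}$, and define $W'$, $\mathrm{FDP}'$ and $\mathrm{FDR}'$ using $\ell'_t$.

**Definition 2.1 (Noise-free localization).** The pair $(\delta',\delta)$ has the noise-free localization property if $x_\theta=x_{\tilde\theta}$ implies $\ell'_0(\theta)\le\ell_0(\tilde\theta)$ for all scenes $\theta,\tilde\theta$.

The localization property of [8] asks a particular score map to peak near the centers. Definition 2.1 asks only that the clean image contain this information. Section 3 gives examples, including ones with $\delta'=\delta$.

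**Assumptions.**

1. The clean image is that of a scene, as defined in Section 2.1.
2. The noise law $\nu$ belongs to $\mathcal N^*$.
3. The pair $(\delta',\delta)$ satisfies Definition 2.1.

No assumption relates the strength of the objects to the strength of the noise. We start with error control.

**Theorem 2.2.** Under Assumptions 1 and 2, for every $L$ and every scene, the algorithm satisfies
$$\mathrm{FDR}\le\alpha,\qquad \mathbb P[\mathrm{FDP}>\alpha]\le\alpha L^{-1/8}.$$

*Proof.* See Appendix B. ∎

We next compare the algorithm with local detectors. Put $R_0=\max\{B+1,K,R_1\}$, where the radius $R_1$ is given by Claim A.2 and does not depend on the noise.

**Definition 2.3.** For given $L$ and $\nu$, a procedure is *$(\varepsilon,R)$-optimal* if the following hold for every scene. First, $\mathbb P[\mathrm{FDP}>\alpha]\le\varepsilon$. Second, every local detector $g$ of size $R$ with $\mathrm{FDR}'(g)\le\alpha-\varepsilon$ satisfies
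$$\mathbb E[W]\ge\mathbb E[W'(g)]-\varepsilon L^d.\tag{5}$$

The competitor $g$ sees the unquantized image. It may be chosen with full knowledge of the scene and the noise law, and it must control the FDR only for that scene. When the objects have positive density, as in [8], inequality (5) bounds the loss of power by a constant times $\varepsilon$.

**Theorem 2.4.** Let Assumptions 1–3 hold, and suppose that the noise has a Lebesgue density on every finite set of pixels. For every $R\ge R_0$ and $\varepsilon>0$, the algorithm is $(\varepsilon,R)$-optimal for all sufficiently large $L$.

*Proof.* See Appendix C. ∎

For random scenes, neither locality nor densities are needed.

**Theorem 2.5.** Let Assumptions 1–3 hold. Let the scene be random and independent of the noise. Suppose its law is invariant under $\mathbb Z^d$ and ergodic under $R\mathbb Z^d$ for every $R$, as is the case if it is mixing. Let $T_L^*$ be any procedures, which may depend on the laws of the scene and the noise, such that $\mathbb P[\mathrm{FDP}'(T^*_L)>\alpha']\to0$ for some $\alpha'<\alpha$. Then the algorithm satisfies
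$$\liminf_{L\to\infty}\frac{\mathbb E[W]}{L^d}\ \ge\ \limsup_{L\to\infty}\frac{\mathbb E[W'(T_L^*)]}{L^d}.$$

*Proof.* See Appendix C. ∎

The competitors must control the FDP in probability because control in expectation alone can be exploited by randomizing between very different error levels [14]. By Theorem 2.2, our algorithm has both kinds of control.

Finally, we find the rate in Gaussian noise.

**Theorem 2.6.** Let Assumptions 1–3 hold with $\mathcal N^*=\mathcal N_0$, and fix $R\ge R_0$.

(a) If the covariance matrix of the noise on $\Lambda_0$ is nonsingular, there is $c>0$ such that the algorithm is $(L^{-c/\log\log L},R)$-optimal for all large $L$.

(b) Suppose that $\mathcal K\supseteq\{a\psi:a_{\min}\le a\le a_{\max}\}$ for some $\psi$ and $0<a_{\min}<a_{\max}$, and that the noise is white with variance $\sigma^2>0$. There is $C$ such that, for all large $L$, no procedure is $(L^{-C/\log\log L},R)$-optimal, even if it knows $\psi$ and $\sigma$.

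*Proof.* See Appendix D. ∎

## 3 Examples

### 3.1 Objects

Call two pixels neighbors if their distance is $1$. Suppose that for every $(\tau,f)\in\mathbb G\times\mathcal K$, the pixels where $f(\cdot-\tau)\neq0$ contain a connected set that spans at least $B-w$ pixels along each axis, where $0\le w<B$. In any other scene with the same clean image, this set lies in a single cube $C(\tilde\tau,B)$, by the proof of Claim A.1. Hence $\|\tau-\tilde\tau\|_\infty<w+1$, and Definition 2.1 holds whenever $\delta\ge\delta'+2(w+1)$. If $\mathbb G=\mathbb Z^d$ and $w=0$, then $\tau=\tilde\tau$, and it holds with $\delta'=\delta$ for every odd $\delta$.

*A known basis.* Take (1) with $\mathbb G=\mathbb Z^2$, $B$ odd and $M\le B$. Suppose that all $M\times M$ minors of the $B^2\times M$ matrix of sampled basis functions are nonzero, which is the generic case. An object then vanishes on at most $M-1$ pixels of its cube, so its support contains a full row and a full column. Thus $w=0$.

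*No basis.* Let $\mathcal K$ consist of all functions with a given Lipschitz bound that vanish outside $C(0,B)$ and satisfy $|f|\ge a>0$ on the centered ball of diameter $B-w_0>\sqrt d+1$. The axis-parallel segments through the pixel nearest to $\tau$ show that we may take $w=w_0+\sqrt d+1$. The algorithm then uses no templates.

### 3.2 Noise

Suppose that $z_0$ has spectral density at least $c_0>0$ and covariance bounded in absolute value by $C_0/\|h\|_\infty$ at lag $h$. The maximal correlation of two jointly Gaussian vectors is attained by linear functions [11]. Therefore (3) holds with $\Gamma=\max\{K,C_0/c_0\}$, whatever the law of $\zeta_u$. This covers the noise simulated in [8], to which one may add filtered shot noise, heavy-tailed outliers, or independently scattered contaminants.

The structure (2) cannot be replaced by mere finite-range dependence. To see this, give the pixels i.i.d. uniform labels, and place a fixed object at each pixel whose label is the largest within distance $B$. This clean image plus weak white noise is a stationary field with a finite range of dependence. If that field were admitted as noise, FDR control on the empty scene would force an empty output with probability at least $1-\alpha$, however visible the objects are.

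## 4 Discussion and future research

For the models considered here, a large image contains enough information to attain the power of an oracle that knows the distributions of the objects and the noise. This power may be small at low SNR, in agreement with [2].

The algorithm optimizes over infinite classes, and the image sizes required by our proofs grow very quickly with the window. The main open problem is to find efficient relaxations. Replacing $w_-$ by a lower bound, or restricting the detectors to a smaller family, preserves Theorem 2.2, so a relaxation can lose only power. We also have no rate for non-Gaussian noise, and we do not treat noise whose law depends on the clean image.

## Appendix A. Auxiliary claims

Let $A>0$ bound the absolute values of the functions in $\mathcal K$.

**Claim A.1 (Gaps).**

(a) No clean image is nonzero on $B+1$ consecutive pixels along an axis.

(b) For any two scenes and any pixel $t$, both clean images vanish at a common pixel of $t+[-B,B]^d$.

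*Proof.* Call the set of pixels in $C(\tau_i,B)$ a box. A nonempty box spans $B-1$ or $B$ pixels along each axis, and distinct boxes of a scene are at distance at least $2$. A connected set covered by the boxes of a scene therefore lies in one box. This gives (a).

For (b), if $t$ lies in no box of either scene, we are done. Otherwise, say it lies in a box of the first scene. The pixels at distance exactly $1$ from this box lie in $t+[-B,B]^d$ and in no box of the first scene. They form a connected set, because $d\ge2$, and span at least $B+1$ pixels. So the boxes of the second scene do not cover them. ∎

**Claim A.2 (Polynomial labels).** Under Assumption 3, there are $R_1$, $C$ and polynomials $p_{k,t}$, $k\ge1$, with the following properties. The polynomial $p_{k,t}$ depends on the pixels in $t+[-R_1,R_1]^d$, has degree at most $Ck$, and takes values in $[0,1]$ when its arguments lie in $[-A,A]$. For every scene,
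$$\ell'_t(\theta)-e^{-k/18}\le p_{k,t}(x_\theta)\le\ell_t(\theta)+e^{-k/18}.$$

*Proof.* By translation, take $t=0$. The sets $\{\ell'_0=1\}$ and $\{\ell_0=0\}$ are closed in $\Theta$. By Assumption 3, their images in $[-A,A]^{\mathbb Z^d}$ are disjoint compact sets. By compactness, their projections to some finite window $[-R_1,R_1]^d$ are disjoint.

The Weierstrass theorem gives a polynomial $p$, with values in $[0,1]$ on the cube, that is at least $2/3$ on the first projection and at most $1/3$ on the second. Set $p_{k,0}=\mathbb P[\operatorname{Bin}(k,p)\ge k/2]$ and apply Hoeffding's inequality. ∎

For the next claim, fix $R\ge\max\{B+1,K\}$. For $t\in\Lambda_0$, let $O_t=t+[-K,K]^d\subseteq\Lambda$. Given a vector $\xi$ indexed by $\Lambda$, let $\xi^t$ be $\xi$ with its entry at $t$ set to zero. Let $\xi_{O_t}$ be $\xi$ with its entries outside $O_t$ set to zero. Call a law on $\mathbb R^\Lambda$, with characteristic function $\varphi$, *admissible* if:

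(i) $\varphi(\xi)$ is unchanged when $\xi$ is shifted, as long as its support stays in $\Lambda$;

(ii) for every $t\in\Lambda_0$ there are real numbers $c_{ts}$ such that
$$\varphi(\xi)\,\varphi(\xi^t_{O_t})=\varphi(\xi^t)\,\varphi(\xi_{O_t})\exp\Big(-\xi_t\sum_{s\in\Lambda\setminus O_t}c_{ts}\xi_s\Big).$$

The restriction of (2) to $\Lambda$ is admissible. Its characteristic function is a product of a Gaussian factor and one factor for each $\zeta_u$. The Gaussian factor satisfies (ii) with $c_{ts}$ equal to the covariance. Each other factor either does not depend on $\xi_t$ or depends only on $\xi_{O_t}$, so it satisfies (ii) with $c_{ts}=0$.

Weak limits of admissible laws are admissible. Indeed, evaluating (ii) at a small $\xi$ supported on $\{t,s\}$ shows that the numbers $c_{ts}$ converge.

**Claim A.3 (Separation identifies the noise).** Let $X,\tilde X$ be the restrictions to $\Lambda$ of the clean images of two random scenes. Let $Z,\tilde Z$ have admissible laws and be independent of $X,\tilde X$, respectively. If $X+Z$ and $\tilde X+\tilde Z$ have the same law, then the restrictions of $(X,Z)$ and $(\tilde X,\tilde Z)$ to $\Lambda_0$ have the same law.

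*Proof.* We use standard facts on analytic sets [6]. The zero set of a nonzero entire function is a locally finite union of irreducible hypersurfaces. A quotient of such functions has an integer order along each irreducible hypersurface, and orders add under multiplication. The quotient is holomorphic and nonzero away from the hypersurfaces of nonzero order.

Say that an irreducible hypersurface $V\subset\mathbb C^\Lambda$ *involves* the pixel $s$ if it is not invariant under changes of the coordinate $\xi_s$. The irreducible components of a cylinder are cylinders. Hence:

$(*)$ A nonzero entire function that does not depend on $\xi_s$ cannot vanish on an irreducible hypersurface that involves $s$.

*Step 1: a zero of the ratio can be shifted.* The characteristic functions $\Phi,\tilde\Phi$ of $X,\tilde X$ are entire and of exponential type. Let $H=\Phi/\tilde\Phi$. Near the origin of $\mathbb R^\Lambda$, $H$ equals the ratio $\tilde\varphi/\varphi$ of the noise characteristic functions. By analytic continuation, $H$ satisfies (i) and (ii) as identities of meromorphic functions. The restrictions appearing there are well defined because $\Phi(0)=\tilde\Phi(0)=1$. Thus, for $t\in\Lambda_0$,
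$$H(\xi)=H(\xi^t)\,D_t(\xi)\,e^{P_t(\xi)},\qquad D_t(\xi)=H(\xi_{O_t})/H(\xi_{O_t}^t),$$
where $P_t$ is a polynomial and the functions $D_t$ are shifts of one another. By $(*)$, $H$ and $D_t$ have the same order along any irreducible hypersurface that involves $t$.

Suppose that $H$ has nonzero order along some $V$ that involves a pixel $t\in\Lambda_0$. Exchanging the two decompositions if necessary, assume that the order is positive. Then $D_t$ has positive order along $V$. By $(*)$, $V$ involves only pixels of $O_t$.

For any $t'\in\Lambda_0$, shift the pixel indices of $V$ by $t'-t$. The resulting hypersurface involves $t'$, and $D_{t'}$ has positive order along it. So does $H$, and hence $\Phi$ vanishes on it.

*Step 2: shifted zeros force a long run.* Let $t'$ range over $B+1$ consecutive pixels of $\Lambda_0$ in the direction $e_1$ of the first axis. We obtain hypersurfaces $V_0,\dots,V_B$ on which $\Phi$ vanishes. The set of pixels involved in $V_j$ has the form $S_j=S_0+je_1$. Choose $s_0\in S_0$ with the smallest first coordinate, and put $s_j=s_0+je_1$. Define
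$$E_j=\{X_{s_0}\ne0,\dots,X_{s_{j-1}}\ne0\},\qquad F_j(\xi)=\mathbb E\Big[\mathbf 1_{E_j}\exp\Big(i\sum_{s\in S_j}\xi_sX_s\Big)\Big].$$

If $\xi\in V_j$, then $\Phi$ remains zero when the coordinates of $\xi$ outside $S_j$ are changed arbitrarily. By uniqueness of the Fourier transform, the exponential in $F_j$ has conditional expectation zero given $X_{\Lambda\setminus S_j}$. The pixels $s_0,\dots,s_{j-1}$ lie outside $S_j$. Hence $F_j$ vanishes on $V_j$.

If $\mathbb P[E_j]>0$ and $\mathbb P[E_{j+1}]=0$, then $F_j(0)\ne0$ and $F_j$ does not depend on $\xi_{s_j}$. This contradicts $(*)$. Since $\mathbb P[E_0]=1$, induction gives $\mathbb P[E_{B+1}]>0$, contradicting Claim A.1(a).

*Step 3: conclusion.* We have shown that the hypersurfaces of nonzero order involve no pixel of $\Lambda_0$. They do not contain the origin, so they miss the subspace $\mathbb C^{\Lambda_0}$. For real $\xi$ in this subspace, the functions $w\mapsto\Phi(w\xi)$ and $w\mapsto\tilde\Phi(w\xi)$ therefore have the same zeros, with multiplicity.

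By Hadamard's factorization theorem, their ratio is the exponential of an affine function. Comparing values and derivatives at zero gives $H(\xi)=e^{i\langle\xi,m\rangle}$, where $m=\mathbb EX-\mathbb E\tilde X$. By (i), all entries of $m$ on $\Lambda_0$ are equal.

So $X$ and $\tilde X+m$ have the same law on $\Lambda_0$. In particular, some two clean images differ there by the constant $m$. Claim A.1(b) gives $m=0$. Finally, $\Phi=\tilde\Phi$ is nonzero on a dense subset of $\mathbb R^{\Lambda_0}$, so $\varphi=\tilde\varphi$ on $\mathbb R^{\Lambda_0}$. ∎

## Appendix B. FDR control

Fix a scene $\theta$. Consider an average over $u\in I_R$ of $[0,1]$-valued functions of the noise and seeds in $u+\Lambda$. By (3) and the definition of $v$, its variance is at most $v$.

Let $\mu_\theta$ be the law of the scene shifted by $-u$, with $u$ uniform in $I_R$. We call $(\mu_\theta,\nu)$ the *true model*.

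*Proof of Theorem 2.2.* For a histogram bin $b$ and $t\in Q$, set
$$\hat M(b,t)=\frac1n\sum_{u\in I_R}\ell_{u+t}(\theta)\,\mathbf 1\{q(y)_{u+\Lambda}=b\}.$$
By stationarity of the noise, the expectations $P(b)$ of $\hat P(b)$ and $M(b,t)$ of $\hat M(b,t)$ are the probabilities of $\{q(Y)=b\}$ and $\{q(Y)=b,\ \ell_t=1\}$ under the true model.

There are $(2J^2+1)^{|\Lambda|}\le J^{3|\Lambda|}\le v^{-1/4}$ bins, and each entry has variance at most $v$. Therefore
$$\|\hat P-P\|_1\qquad\text{and}\qquad |Q|^{-1}\|\hat M-M\|_1$$
both have expectation at most $v^{1/4}$. By Markov's inequality, both are at most $\gamma$ for all sizes $R$, except with probability at most $\sum_{R\ge2}\eta/(2R^2)<\eta/2$. In that case, the true model belongs to $\mathcal C_R$ for each $R$.

Condition on $y$, which fixes the chosen detector $g$, if there is one. The variables $|T|/(n|Q|)$ and $W/(n|Q|)$ have conditional means
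$$\hat r(g)\qquad\text{and}\qquad |Q|^{-1}\sum_{b,t}\bar g_t(b)\hat M(b,t).$$
Their conditional variances are at most $v$, since disjoint windows have independent seeds. Both are within $\gamma$ of their means, except with probability at most $2\sqrt v/\gamma\le\eta/8$.

Let $\mathcal E$ be the event that all these bounds hold, so that $\mathbb P[\mathcal E]\ge1-\eta$. On $\mathcal E$, if a detector is chosen, (4) gives
$$W\ge n|Q|(w_-(g)-2\gamma)\ge(1-\alpha+\eta)\,n|Q|(\hat r(g)+\gamma)\ge(1-\alpha+\eta)|T|.\tag{6}$$
Thus $\mathrm{FDP}\le\alpha-\eta$ on $\mathcal E$, which proves both assertions. ∎

## Appendix C. Asymptotically optimal power

Fix $R\ge R_0$ and $\nu$. From now on, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $L$, $k$, the scene, the detector or the alternative model. Since $d\ge2$, for large $L$ we have
$$L^{-d}\le v\le C/L,\qquad \gamma\le CL^{-1/8},\qquad J\ge L^c.$$

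We write $\operatorname{av}_t$ for the average over $t\in Q$. For a fixed scene and a local detector $g$, define, under the true model,
$$r(g)=\operatorname{av}_t\mathbb E[\bar g_t(Y)],\qquad w'(g)=\operatorname{av}_t\mathbb E[\ell'_t\,\bar g_t(Y)].$$
These are the expected numbers of detections and true detections of $g$, divided by $n|Q|$. The number of false detections is $\mathrm{FDP}'\cdot|T|$, and $|T|/(n|Q|)$ has variance at most $v$. Hence
$$\big|r(g)-w'(g)-\mathrm{FDR}'(g)\,r(g)\big|\le\sqrt v.\tag{7}$$

Call a model *close* if its law of $q(Y)$ is within $\ell^1$ distance $2\gamma$ of that of the true model. We mark its variables with tildes. On $\mathcal E$, every model in $\mathcal C_R$ is close.

A close model can be coupled with the true one so that $q(Y)=q(\tilde Y)$ with probability at least $1-\gamma$. On this event,
$$\|Y\|_\infty\le J-1\quad\Longrightarrow\quad Y,\ \tilde Y\text{ and }q(Y)\text{ differ entrywise by at most }1/J.\tag{8}$$

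**Claim C.1 (Comparison).** Let $g,h$ be local detectors of size $R$, and let $\beta\ge0$. Suppose that
$$\operatorname{av}_t\mathbb E[\bar h_t(q(Y))]\le r(g)+\beta,\qquad \operatorname{av}_t\mathbb E[\tilde\ell_t\,\bar h_t(q(\tilde Y))]\ge w'(g)-\beta\tag{9}$$
for every close model. If $\eta+\sqrt v+2\beta+4\gamma\le\varepsilon^2\le1$ and $\mathrm{FDR}'(g)\le\alpha-\varepsilon$, then (5) holds.

*Proof.* Write $r=r(g)$ and $w'=w'(g)$. If $w'<\varepsilon$, then (5) is trivial. Otherwise $r\ge w'\ge\varepsilon$, and (7) gives
$$w'-(1-\alpha+\eta)r\ge\varepsilon^2-\eta-\sqrt v\ge2\beta+4\gamma.$$
On $\mathcal E$, we have $\hat r(h)\le r+\beta+\gamma$ and $w_-(h)\ge w'-\beta$. So $h$ is certified. By step 4 and (6), $W\ge n|Q|(w'-\beta-2\gamma)-1$ on $\mathcal E$. Therefore
$$\mathbb E[W]\ge n|Q|w'-(\eta+\beta+2\gamma)L^d-1.$$
Since $1\le\sqrt v\,L^d$, this implies (5). ∎

We construct $h$ by smoothing $g$. Each seed can be split into a new uniform seed and an independent standard normal variable $z_1(t)$. For $\lambda>0$, let $g^\lambda$ be the local detector that applies $g$ to $y+\lambda z_1$. The total variation bound for shifted Gaussians shows that $\bar g^\lambda_t$ is $(1/\lambda)$-Lipschitz in the Euclidean norm.

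**Claim C.2 (Stability).** Fix $\lambda>0$. As $L\to\infty$, uniformly over scenes, detectors $g$ of size $R$, and close models,
$$\operatorname{av}_t\mathbb E[\bar g^\lambda_t(q(Y))]\le r(g^\lambda)+o(1),\qquad \operatorname{av}_t\mathbb E[\tilde\ell_t\,\bar g^\lambda_t(q(\tilde Y))]\ge w'(g^\lambda)-o(1).$$

*Proof.* The laws of $Y$ are tight, uniformly over scenes. By (8), the differences between $Y$, $\tilde Y$, $q(Y)$ and $q(\tilde Y)$ tend to zero in probability, uniformly. This proves the first inequality and lets us omit $q$ in the second. It also shows that the laws of $\tilde Z=\tilde Y-\tilde X$ are tight along any sequence with $L\to\infty$.

Suppose that the second inequality fails by a fixed amount along such a sequence. Pass to a subsequence on which both scene laws and the laws of $\tilde Z$ converge weakly, and each $\bar g_t^\lambda$ converges locally uniformly. The two limiting decompositions satisfy the hypotheses of Claim A.3. For $t\in Q$, both $p_{k,t}$ and $\bar g^\lambda_t$ depend only on pixels in $\Lambda_0$. Thus, for every fixed $k$,
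$$\mathbb E[p_{k,t}(\tilde X)\bar g^\lambda_t(\tilde Y)]-\mathbb E[p_{k,t}(X)\bar g^\lambda_t(Y)]\to0.$$
By Claim A.2, the second inequality fails by at most $2e^{-k/18}+o(1)$. For large $k$, this is a contradiction. ∎

Claims C.1 and C.2 imply the following, without any density assumption.

$(**)$ For fixed $\lambda,\varepsilon>0$ and all large $L$, inequality (5) holds for all scenes and all competitors $g^\lambda$ of size $R$ with $\mathrm{FDR}'(g^\lambda)\le\alpha-\varepsilon$.

*Proof of Theorem 2.4.* We may assume $\varepsilon<1$. Translation is continuous in $L^1$. So we can choose $\lambda$ such that the laws of $z$ and $z+\lambda z_1$ on $\Lambda_0$ are within total variation distance $\varepsilon^2/4$. For all scenes and all $g$, replacing $g$ by $g^\lambda$ then changes $r$ and $w'$ by at most $\varepsilon^2/4$.

By Claim C.2, (9) holds with $h=g^\lambda$ and $\beta=\varepsilon^2/4+o(1)$. Claim C.1 and Theorem 2.2 complete the proof. ∎

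*Proof of Theorem 2.5.* Let $w^*$ be the limit superior in the statement. Assume $w^*>0$, and fix a small $\varepsilon>0$. We build a local detector that imitates the competitor.

Let $\pi_t$ be the conditional probability of $\ell'_t=1$ given $y$ on all of $\mathbb Z^d$. Bounded Lipschitz functions of finitely many pixels are dense in $L^1$. Hence there are such a function $F$, with values in $[0,1]$, and $\lambda>0$ for which
$$\mathbb E|\pi_t-F_t(y')|\le\varepsilon,\qquad y'=y+\lambda z_1,$$
where $F_t$ is the shift of $F$ to $t$. Consequently, every set $T$ generated from $y$, $z_1$ and further independent randomness satisfies
$$\big|\mathbb E[\mathbf 1_{\{t\in T\}}(\ell'_t-F_t(y'))]\big|\le\varepsilon.\tag{10}$$

Choose $R\ge R_0$ so that $F$ depends only on $[-R,R]^d$ and $d\delta/R\le\varepsilon$. Then choose $L_1$ so that the blocks $u+Q$, $u\in I_R$, cover all but a fraction $\varepsilon$ of the image, and $T^*=T^*_{L_1}$ satisfies
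$$\mathbb E[W'(T^*)]\ge(w^*-\varepsilon)L_1^d,\qquad \mathbb P[\mathrm{FDP}'(T^*)>\alpha']\le\varepsilon.$$

Let $u$ be uniform in $I_R$ for this image size, independently of everything else. Define $g$ as follows. It samples from the conditional law of $(T^*-u)\cap Q$, given that the patch $y'_{u+\Lambda_0}$ equals its input. It then deletes the pixels outside $[0,R-\delta]^d$, which makes the combined output $\delta$-separated.

By stationarity, before deletion, the pair formed by $y'_{\Lambda_0}$ and the output of $g^\lambda$ in $Q$ has the law of $(y'_{u+\Lambda_0},(T^*-u)\cap Q)$. Let $\bar r,\bar w$ be the expectations of $r(g^\lambda),w'(g^\lambda)$ over the scene. They do not depend on $L$. They differ by at most $4\varepsilon$ from $\mathbb E|T^*|/L_1^d$ and $\mathbb E[W'(T^*)]/L_1^d$: the boundary and the deletion each cost $\varepsilon$, and (10) is used twice. Therefore
$$\bar w\ge w^*-5\varepsilon,\qquad \bar r-\bar w\le\alpha'\bar r+9\varepsilon.$$

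As $L\to\infty$, the ergodic theorem for $R\mathbb Z^d$ gives $r(g^\lambda)\to\bar r$ and $w'(g^\lambda)\to\bar w$ in probability. If $\varepsilon$ is small enough, (7) shows that the value of $\mathrm{FDR}'(g^\lambda)$ given the scene is at most $\alpha-\varepsilon$, with probability tending to one. Applying $(**)$ to each such scene gives $\liminf\mathbb E[W]/L^d\ge w^*-6\varepsilon$. Let $\varepsilon\to0$. ∎

## Appendix D. The rate in Gaussian noise

### D.1 An identity for the covariance

We need a quantitative substitute for Claim A.3. Call $S\subseteq\Lambda$ *forbidden* if no clean image is nonzero on all of $S$. Let $\Delta(h)=\Delta(-h)$, $h\in\Lambda-\Lambda$, be indeterminates. On polynomials in $(x_s)_{s\in\Lambda}$, consider the operators
$$a_s=x_s,\qquad b_t=x_t-\sum_{u\in\Lambda}\Delta(t-u)\,\partial_u.$$
The $a_s$ commute with each other, as do the $b_t$, and $a_sb_t-b_ta_s=\Delta(t-s)$. Write $a^S=\prod_{s\in S}a_s$ and $b^S=\prod_{s\in S}b_s$.

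**Claim D.1.** For every $h\in\Lambda_0-\Lambda_0$, there are an integer $m\ge1$ and polynomials $P_S,\tilde P_S$ in $x$ and $\Delta$ such that
$$\Delta(h)^m=\sum_{S\text{ forbidden}}\big(a^SP_S+b^S\tilde P_S\big).$$

*Proof.* Let $\mathcal A$ be the algebra generated by the $x_s$ and $\partial_s$ over the ring $\mathbb R[\Delta][1/\Delta(h)]$. It suffices to show that the right ideal generated by the $a^S$ and $b^S$, for $S$ forbidden, contains $1$. We can then clear denominators and apply the resulting operator identity to the constant polynomial $1$.

Suppose the ideal is proper. The quotient by a maximal right ideal containing it is a simple right module. This module has an element $e\neq0$ with $ea^S=eb^S=0$ for all forbidden $S$.

Each operator $a_s$ or $b_t$ has scalar commutators with the generators of $\mathcal A$. The elements killed by some power of that operator therefore form a submodule. By simplicity, the operator is either injective or locally nilpotent, meaning that every element is killed by one of its powers.

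Let $U=\{s:a_s\text{ is injective}\}$ and $\tilde U=\{t:b_t\text{ is injective}\}$. Since $ea^U\ne0$ and $eb^{\tilde U}\ne0$, neither set is forbidden. So each lies in the support of a clean image. Write $h=t_2-t_1$ with $t_1,t_2\in\Lambda_0$. Apply Claim A.1(b) at $t_1$ to the first scene and to the second scene shifted by $-h$. Since $R\ge B$, we obtain $s\in\Lambda\setminus U$ with $s+h\in\Lambda\setminus\tilde U$.

Thus $a=a_s$ and $b=b_{s+h}$ are both locally nilpotent. Choose $w\ne0$ with $wa=0$. The commutation relation gives $wb^ja=-j\Delta(h)\,wb^{j-1}$. Hence
$$wb^ja^j=j!\,(-\Delta(h))^jw\ne0\qquad\text{for all }j.$$
This contradicts the local nilpotency of $b$. ∎

### D.2 Proof of Theorem 2.6(a)

Consider a close model, and let $\Sigma,\tilde\Sigma$ be the covariance functions of the two noises. By (8), outside an event of probability $L^{-c}$, we have $\|Y\|_\infty\le\log L$ and $\|Y-\tilde Y\|_\infty\le L^{-c}$. The laws of $Y$ are uniformly tight and $\tilde X$ is bounded, so $\tilde\Sigma(0)\le C$.

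Let $p$ be a monomial of degree at most $k$, where $1\le k\le\log L$. The second moments of $p(Y)$ and $p(\tilde Y)$ are at most $(Ck)^k$. Using the Cauchy–Schwarz inequality on the exceptional event, we obtain
$$|\mathbb Ep(Y)-\mathbb Ep(\tilde Y)|\le(C\log L)^kL^{-c}.$$

Put $\mathcal D_\Sigma=\frac12\sum_{s,t\in\Lambda}\Sigma(s-t)\partial_s\partial_t$, so that $\mathbb Ep(x+Z)=(e^{\mathcal D_\Sigma}p)(x)$. The absolute values of the coefficients of $e^{-\mathcal D_\Sigma}p$ sum to at most $(Ck)^k$. Applying the last bound to this polynomial gives
$$\big|\mathbb Ep(X)-\mathbb E(e^{\mathcal D_\Delta}p)(\tilde X)\big|\le(C\log L)^{2k}L^{-c},\qquad \Delta=\tilde\Sigma-\Sigma.\tag{11}$$

*The covariances nearly agree.* Apply the functional $p\mapsto\mathbb E(e^{\mathcal D_\Delta}p)(\tilde X)$ to the identity of Claim D.1. We have $e^{\mathcal D_\Delta}b_t=a_te^{\mathcal D_\Delta}$, and $\prod_{s\in S}\tilde X_s=0$ for forbidden $S$. So the terms $b^S\tilde P_S$ contribute zero.

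The terms $a^SP_S$ vanish at $X$ and have bounded degree and coefficients. By (11), they contribute $O(L^{-c})$. Taking $m$-th roots gives
$$|\Delta(h)|\le CL^{-c},\qquad h\in\Lambda_0-\Lambda_0.\tag{12}$$
For monomials in the pixels of $\Lambda_0$, (12) bounds the sum of the absolute coefficients of $e^{\mathcal D_\Delta}p-p$ by $(Ck)^kL^{-c}$. So (11) yields
$$|\mathbb Ep(X)-\mathbb Ep(\tilde X)|\le(C\log L)^{2k}L^{-c}.\tag{13}$$

*The numbers of true detections nearly agree.* Let $g$ be a competitor. Put $\Psi_t(x)=\mathbb E\bar g_t(x+Z)$ for $x\in\mathbb R^{\Lambda_0}$. The covariance on $\Lambda_0$ is nonsingular, so $\Psi_t$ is entire, with $|\Psi_t(x+iw)|\le e^{C\|w\|^2}$. By Cauchy's estimate, its Taylor polynomial of degree $k$ approximates it within $C2^{-k}$ on $[-A,A]^{\Lambda_0}$.

The product of this Taylor polynomial with $p_{k,t}$ has degree at most $Ck$ and is bounded by $C$ on the cube. Expanding it in Chebyshev polynomials shows that the absolute values of its monomial coefficients sum to at most $C^k$. For $k\le c\log L$, Claim A.2 and (13) now give
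$$\mathbb E[\tilde\ell_t\Psi_t(\tilde X)]\ge\mathbb E[\ell'_t\Psi_t(X)]-Ce^{-k/18}-(C\log L)^{Ck}L^{-c}.$$

Take $\lambda=J^{-1/2}$. By (8) and the Lipschitz bound, replacing $\bar g_t^\lambda(q(\tilde Y))$ by $\bar g_t^\lambda(\tilde Y)$ costs $O(L^{-c})$ in mean absolute value. By (12) and nonsingularity, the laws of $\tilde Z+\lambda z_1$ and $Z$ on $\Lambda_0$ are within total variation distance $O(L^{-c})$. Hence
$$\mathbb E[\tilde\ell_t\,\bar g_t^\lambda(q(\tilde Y))]=\mathbb E[\tilde\ell_t\Psi_t(\tilde X)]+O(L^{-c}).$$
In the same way, $\mathbb E[\bar g_t^\lambda(q(Y))]=\mathbb E[\Psi_t(X)]+O(L^{-c})$.

Choose $k=\lfloor c_1\log L/\log\log L\rfloor$ with $c_1$ small. Then (9) holds for the detector $h=g^\lambda$, with $\beta=L^{-c/\log\log L}$. Claim C.1 and Theorem 2.2 complete the proof. ∎

### D.3 Proof of Theorem 2.6(b)

We use priors with matching moments, a standard device (see, for example, [4]). The two priors will be indistinguishable, but one has slightly fewer empty sites, which lets its oracle use a lower threshold.

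Consider scenes in which each site $u\in I_R$ is either empty or the center of a multiple of $\psi$, and there are no other objects. By Assumption 3, $\psi$ is nonzero at some pixel. The normalized correlations $s_u$ of $y$ with $\psi(\cdot-u)$ are sufficient statistics. They are independent $N(m_u,1)$ variables, with $m_u\in\{0\}\cup[m_-,m_+]$ for constants $0<m_-<m_+$.

*Two priors.* Put $\rho=(1-\alpha)/2$. Let $\pi_0$ give mass $1-\rho$ to zero and spread mass $\rho$ uniformly on $[m_-,m_+]$. Let $P_j$ be the orthonormal Legendre polynomials for the uniform law on this interval. Let $\chi$ be the signed measure with density $\sum_{j\le k}P_j(0)P_j$ relative to that law. Then $\int p\,d\chi=p(0)$ for all polynomials of degree at most $k$, and the density is bounded by $C_1^k$ for some $C_1>1$.

Set $\omega=\rho C_1^{-k}$. Obtain $\pi_1$ from $\pi_0$ by removing mass $\omega(1-\rho)$ from zero and adding $\omega(1-\rho)\chi$. This is a probability measure with the same first $k$ moments as $\pi_0$.

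Let $\phi$ be the standard normal density and $\phi_j=\pi_j*\phi$. Expanding $(\phi_1-\phi_0)/\phi$ in Hermite polynomials gives
$$\|\phi_1-\phi_0\|_1^2\le\sum_{j>k}4m_+^{2j}/j!.$$
Take $k=\lceil C_2\log L/\log\log L\rceil$ with $C_2$ large, so that $n\|\phi_1-\phi_0\|_1\le1/L$. Then $\omega\to0$ and $\omega^2\ge L^{-C/\log\log L}$. Definition 2.3 becomes weaker as $\varepsilon$ increases, so it suffices to rule out an $(\omega^2,R)$-optimal procedure.

Suppose one exists. Call a site $u$ *marked* if the output meets $C(u,\delta)$. Draw the $m_u$ independently from $\pi_j$. Let $r_j$ be the expected fraction of sites that are marked, and $e_j$ the expected fraction that are marked and empty.

Control of the FDP gives $e_0\le\alpha r_0+\omega^2$. The laws of the data under the two priors are within $1/L$ in total variation, also conditionally on a given site being empty. Hence
$$r_1=r_0+O(1/L),\qquad e_1=(1-\omega)e_0+O(1/L).$$

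*An upper bound for the procedure.* Define
$$r(x)=\int_x^\infty\phi_0,\qquad e(x)=(1-\rho)\int_x^\infty\phi,\qquad f=(1-\rho)\phi/\phi_0.$$
The function $f$ is the posterior probability, under $\pi_0$, that a site is empty. It decreases strictly from $1$ to $0$. Since $1-\rho>\alpha$, there is $x^*$ with $e(x^*)=\alpha r(x^*)$, and $\kappa=f(x^*)$ lies in $(\alpha,1)$. Conditioning on the data gives
$$\kappa r_0-e_0\le\int(\kappa-f)_+\,\phi_0=\kappa r(x^*)-e(x^*).$$
Together with $e_0\le\alpha r_0+\omega^2$, this gives $r_0\le r(x^*)+O(\omega^2)$. Under $\pi_1$, therefore,
$$\begin{aligned}\frac{\mathbb E[W]}n=r_1-e_1&=\big(1-(1-\omega)\kappa\big)r_0+(1-\omega)(\kappa r_0-e_0)+O(1/L)\\&\le r(x^*)-(1-\omega)e(x^*)+O(\omega^2).\end{aligned}\tag{14}$$

*A better competitor.* Let $g$ report $u$ when $s_u>x$, where $x=x^*-\omega\alpha r(x^*)/2$. This is a local detector of size $R$. Under $\pi_1$, its expected numbers of detections and false detections per site are $r(x)+O(1/L)$ and $(1-\omega)e(x)$.

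The function $(1-\omega)e-\alpha r$ equals $-\omega\alpha r(x^*)$ at $x^*$ and is $1$-Lipschitz. The function $r-(1-\omega)e$ has derivative at most $-c$ near $x^*$. Thus
$$(1-\omega)e(x)\le\alpha r(x)-c\omega,\qquad r(x)-(1-\omega)e(x)\ge r(x^*)-(1-\omega)e(x^*)+c\omega.$$

The expected counts per site given the scene are averages of $n\ge cL^2$ independent bounded variables. They are within $L^{-1/2}$ of their means, except on a set of scenes of probability $O(1/L)$. For all other scenes, (7) gives $\mathrm{FDR}'(g)\le\alpha-c\omega\le\alpha-\omega^2$. Applying (5) to these scenes and averaging, we get
$$\frac{\mathbb E[W]}n\ge r(x^*)-(1-\omega)e(x^*)+c\omega-O(\omega^2).$$
For large $L$, this contradicts (14). ∎
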